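# A Few Calls to a Non-Robust Learner Suffice, but Only with Enough Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

Known reductions from adversarially robust learning to non-robust PAC learning become more expensive as the perturbation set grows, and in general this is unavoidable. We show that the dependence disappears once the target concept tolerates a certain number of successive perturbations, and we determine that number. For every class of predictors and every margin $\lambda$, the least number of oracle calls that works against all perturbation sets is *exactly* a new combinatorial parameter, the $\lambda$-switching dimension. This parameter is within one of the threshold dimension at $\lambda=1$. It decreases to the dual VC dimension $d^*$, which it reaches by $\lambda=2d^*$. For halfspaces over $k$ unknown features, the critical ratio of margin to attack radius is exactly $2k$ for $\ell_\infty$ perturbations, and exactly $2k^{1/p}$ for $\ell_p$ perturbations with $1\le p\le 2$. A constant factor more margin makes the reduction sample-efficient as well.

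## 1 Introduction

Suppose we have a learning algorithm $\mathbb A$ with no robustness guarantee, and we want a predictor that is robust to a perturbation set $\mathcal U$. Montasser, Hanneke, and Srebro (2020) showed that $O(\log^2|\mathcal U|)$ black-box calls to $\mathbb A$ suffice, where $|\mathcal U|=\sup_x|\mathcal U(x)|$. They also showed that $\Omega(\log|\mathcal U|)$ calls can be necessary, even when the outputs of $\mathbb A$ form a class of VC dimension one (see Montasser, 2023, Chapter 6). Thus the cost of the reduction is set by the adversary, however simple the learner is.

In that lower bound, the target concept is only as robust as the predictor is required to be. Chapters 5 and 9 of Montasser (2023) use, for other purposes, the doubled set $\mathcal U^{-1}(\mathcal U)$. Continuing to apply $\mathcal U$ and $\mathcal U^{-1}$ in turn gives sets $\mathcal U^1\subseteq\mathcal U^2\subseteq\cdots$. If $\mathcal U$ is a norm ball of radius $\gamma$, then $\mathcal U^\lambda$ is the ball of radius $\lambda\gamma$. We say that a target has *margin* $\lambda$ if it is robust to $\mathcal U^\lambda$, and we ask:

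> *How much margin does it take for the cost of robustifying a learner to stop depending on the adversary? How many calls are needed then?*

It is not clear that any finite margin is enough. Randomized smoothing, for example, needs a margin that grows with the ambient dimension. We show that a finite margin is enough precisely for VC classes, and we answer both questions exactly.

### 1.1 Main Results

We say that a learner has *type* $\mathcal G$ if its targets and outputs have the form $g\circ\phi$, where $g\in\mathcal G$ and the feature map $\phi$ is hidden from the reduction. Let $\mathcal T_\lambda(\mathcal G)$ be the least number of calls that robustifies every such learner at margin $\lambda$, using resources that do not depend on $\mathcal U$. Section 2 gives the formal definition and introduces the switching dimension $\mathrm{Sdim}_\lambda$.

**Theorems 3.1 and 4.1.** *For every class $\mathcal G$ and every integer $\lambda\ge1$,*
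$$\mathcal T_\lambda(\mathcal G)=\mathrm{Sdim}_\lambda(\mathcal G).$$

Together with Proposition 2.4, this gives a strict hierarchy that starts at online learnability and exhausts PAC learnability.

**Corollary I.**

1. *$\mathcal T_1(\mathcal G)$ is finite if and only if $\mathcal G$ has finite Littlestone dimension.*
2. *$\mathcal T_\lambda(\mathcal G)$ is finite for some $\lambda$ if and only if $\mathcal G$ has finite VC dimension. In that case $\mathcal T_\lambda(\mathcal G)=\mathrm{vc}^*(\mathcal G)$ for all $\lambda\ge2\,\mathrm{vc}^*(\mathcal G)$.*
3. *For affine halfspaces in $\mathbb R^k$, $\mathcal T_\lambda=\infty$ when $\lambda<2k$, and $\mathcal T_\lambda=k$ when $\lambda\ge2k$.*
4. *Every positive integer is the least $\lambda$ with $\mathcal T_\lambda(\mathcal G)<\infty$ for some $\mathcal G$.*

The geometry of a particular norm can lower the margin that is needed. For affine halfspaces over $k$ features, Theorem 5.1 locates the ratio of margin to attack radius at which reductions become independent of the ambient dimension:

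| Perturbations | $\ell_1$ | $\ell_p$, $1<p<2$ | $\ell_2$ | $\ell_\infty$ |
|---|---|---|---|---|
| Critical ratio | $2k$ | $2k^{1/p}$ | $2\sqrt k$ | $2k$ |

The reductions that attain these exact values ask $\mathbb A$ for very high accuracy. Theorem 6.1 removes this drawback. If the outputs of $\mathbb A$ have dual VC dimension $k$, then $32k$ calls at accuracy $\varepsilon/20$ give robust risk $\varepsilon$. The margin required is $O(k)$ in general and $O(k^{1/p})$ in $\ell_p$ for $1\le p\le2$.

As in the lower bound of Montasser et al. (2020), we count calls and examples, and we do not count the time spent searching perturbation sets.

### 1.2 Related Work

**Reductions to non-robust learners.** The reductions of Feige, Mansour, and Schapire (2015), Montasser et al. (2020), and Ahmadi, Blum, Montasser, and Stangl (2024) all make a number of calls that grows with $|\mathcal U|$. Our lower bound takes two ideas from Montasser et al. (2020): an oracle that releases a hidden list of hypotheses one at a time, and a distribution spread over many blocks that the sample misses. New hypotheses are needed because each point in their construction changes label at most once along the list, and Theorem 3.1 makes such lists easy at a constant margin.

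**Tolerance.** Competing with a larger perturbation set is called *tolerant* learning by Ashtiani, Pathak, and Urner (2023). Their perturb-and-smooth algorithm is the closest earlier result. At margin $\lambda>1$ it makes one non-robust call, on a sample that is larger by a factor $(1+1/(\lambda-1))^{O(n)}$ in doubling dimension $n$. They also suggest that tolerance might improve the bounds of Montasser et al. (2020). Our bounds have no dependence on $n$ or on $|\mathcal U|$.

**Robust oracles.** Montasser (2026) and Hanneke and Shaeiri (2026) obtain optimal sample complexity for VC classes from a *robust* ERM oracle. Montasser (2026) also shows that $\Theta(\mathrm{vc}^*)$ such calls are necessary and sufficient in the worst case. A robust oracle enforces all the perturbations of an example at once, while ours sees only a bounded number of points.

## 2 Preliminaries

Let $\mathcal Y=\{\pm1\}$, and let $\mathcal U:\mathcal X\to2^{\mathcal X}$ satisfy $x\in\mathcal U(x)$ for all $x$. The robust risk is
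$$\mathrm R_{\mathcal U}(f;\mathcal D)=\Pr_{(x,y)\sim\mathcal D}[\exists z\in\mathcal U(x):f(z)\ne y].$$
Write $\mathcal U^{-1}(z)=\{x:z\in\mathcal U(x)\}$ and $\mathcal U^0(x)=\{x\}$. The set $\mathcal U^{j+1}(x)$ is the image of $\mathcal U^j(x)$ under $\mathcal U$ if $j$ is even, and under $\mathcal U^{-1}$ if $j$ is odd. Let $\mathrm{dist}(x,w)=\min\{j:w\in\mathcal U^j(x)\}$, and for a set $C$ let $\mathrm{dist}(x,C)=\min_{w\in C}\mathrm{dist}(x,w)$. If $\mathcal U(x)\cap\mathcal U(x')\neq\emptyset$, then $x'\in\mathcal U^2(x)$, and therefore
$$\mathrm{dist}(x,w)\le\mathrm{dist}(x',w)+2\quad\text{for all }w.\tag{1}$$
We assume throughout that the sets and selections we use are measurable. This is automatic if $\mathcal X$ is countable or $\mathcal D$ is discrete.

**Definition 2.1** (Type). Let $\mathcal G\subseteq\mathcal Y^{\mathcal Z}$, and let $\mathbb A$ be a realizable PAC learner for $\mathcal C\subseteq\mathcal Y^{\mathcal X}$. The pair $(\mathcal C,\mathbb A)$ has *type* $\mathcal G$ if some $\phi:\mathcal X\to\mathcal Z$ satisfies $\mathcal C\cup\mathrm{im}(\mathbb A)\subseteq\{g\circ\phi:g\in\mathcal G\}$.

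Every pair has type $\mathcal C\cup\mathrm{im}(\mathbb A)$, with $\phi$ the identity.

A *$(T,m)$-reduction* is a randomized procedure that knows $\mathcal X$ and $\mathcal U$, and draws at most $m$ examples from $\mathcal D$. It calls $\mathbb A$ adaptively at most $T$ times, each time on at most $m$ labeled points of its choice. It may evaluate the returned predictors anywhere, and it may output any predictor. Some bound on the size of a call is needed, since otherwise it could hand every perturbation to an ERM.

**Definition 2.2** (Oracle Complexity at Margin $\lambda$). $\mathcal T_\lambda(\mathcal G)$ is the least $T$, or $\infty$ if none exists, with the following property. For every function $m_0(\cdot,\cdot)$ and all $\varepsilon,\delta\in(0,1)$, there is an $m$ such that every $(\mathcal X,\mathcal U)$ admits a $(T,m)$-reduction whose output $f$ has $\mathrm R_{\mathcal U}(f;\mathcal D)\le\varepsilon$ with probability at least $1-\delta$ whenever

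- $(\mathcal C,\mathbb A)$ has type $\mathcal G$ and $\mathbb A$ has sample complexity $m_0$, and
- $\mathrm R_{\mathcal U^\lambda}(c;\mathcal D)=0$ for some $c\in\mathcal C$.

Functions $g_1,\dots,g_n$ *realize* a string $b\in\mathcal Y^n$ if $(g_1(z),\dots,g_n(z))=b$ for some $z$. The dual VC dimension $\mathrm{vc}^*(\mathcal G)$ is the largest $n$ for which some $n$ members of $\mathcal G$ realize every string. It is finite exactly when $\mathrm{vc}(\mathcal G)$ is (Assouad, 1983). The threshold dimension $\mathrm{Tdim}(\mathcal G)$ is the largest $n$ for which some $n$ members realize $(-)^t(+)^{n-t}$ for all $0\le t<n$. It is finite exactly when the Littlestone dimension is (see Alon, Livni, Malliaris, and Moran, 2019).

**Definition 2.3** (Switching Dimension). A *block* is a nonempty constant string. Given $a\in\mathcal Y^{n-1}$, consider two ways of decomposing a nonempty string $b$ of length at most $n$:

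- as $j\ge1$ blocks, at cost $2j-2$;
- as a prefix of $a$ followed by $j\ge1$ blocks, at cost $2j-1$.

Let $\mathrm{cost}_a(b)$ be the least cost of a decomposition. A sequence $g_1,\dots,g_n$ is *$\lambda$-switched* if, for some $a\in\mathcal Y^{n-1}$, it realizes every $b\in\mathcal Y^n$ with $\mathrm{cost}_a(b)\le\lambda$. We define $\mathrm{Sdim}_\lambda(\mathcal G)$ as the supremum of the lengths of $\lambda$-switched sequences in $\mathcal G$, or $0$ if there are none.

Every nonempty prefix of a $\lambda$-switched sequence is $\lambda$-switched, because repeating the last symbol of a string does not raise its cost. Counting sign changes along a sequence is familiar from the alternation rank of model theory (Simon, 2015). Here every placement of the changes must be realized.

**Proposition 2.4.**

1. *$\mathrm{Sdim}_1(\mathcal G)\le\mathrm{Tdim}(\mathcal G)\le\mathrm{Sdim}_1(\mathcal G)+1$.*
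2. *$\mathrm{Sdim}_\lambda(\mathcal G)$ is nonincreasing in $\lambda$ and at least $\mathrm{vc}^*(\mathcal G)$, with equality when $\lambda\ge2\,\mathrm{vc}^*(\mathcal G)$.*
3. *Affine halfspaces in $\mathbb R^k$ have $\mathrm{Sdim}_{2k-1}=\infty$ and $\mathrm{Sdim}_{2k}=\mathrm{vc}^*=k$.*
4. *Homogeneous halfspaces in $\mathbb R^k$ have $\mathrm{Sdim}_{2k-1}<\infty$ and, for $k\ge2$, $\mathrm{Sdim}_{2k-2}=\infty$.*

*Proof.* (1) The strings of cost at most $1$ are $a_1\cdots a_t(\pm)^{n-t}$ for $0\le t<n$. In the coordinatewise order they form a maximal chain from $(-)^n$ to $(+)^n$, so after reordering the coordinates they are the threshold strings. Conversely, drop the last function from a witness of $\mathrm{Tdim}\ge n+1$ and take $a=(-)^{n-1}$.

(2) The first two claims are immediate. For the third, every string of length $k+1$ costs at most $2k$.

(3) It is standard that $\mathrm{vc}^*=k$, so part 2 gives $\mathrm{Sdim}_{2k}=k$. Identify $\mathbb R^k$ with the monic polynomials of degree $k$, and let $g_i$ be the sign of the value at $i$, for $i\in[n]$. Take $a$ constant, equal to $s=(-1)^k$. If $\mathrm{cost}_a(b)\le2k-1$, then the string $sb$ has at most $k$ sign changes. To realize $b$, place a root at the half-integer marking each change, and place the remaining roots beyond $n$.

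(4) Polynomials of degree less than $k$ realize, in the same way, all strings with at most $k$ blocks. With $a$ constant, this gives $\mathrm{Sdim}_{2k-2}=\infty$. Now take any $a$ and any times $t_1<\dots<t_k<n$. Follow $a$ before $t_1$, write $-a_{t_1}$ at $t_1$, and afterwards change sign only at $t_2,\dots,t_k$. This gives $\binom{n-1}{k}$ distinct strings of cost at most $2k-1$. But $n$ homogeneous halfspaces realize only $O(n^{k-1})$ strings. ∎

## 3 Robustifying a Learner with Few Calls

**Theorem 3.1.** *Suppose $T=\mathrm{Sdim}_\lambda(\mathcal G)$ is finite. For every $\mathcal U$, Algorithm 3.1 meets the guarantee of Definition 2.2 with $T$ calls, each on $m_0(\varepsilon/2^{T+2},\delta/(2T+2))$ examples, and $O((2^T+\log(1/\delta))/\varepsilon)$ further examples.*

Given predictors $h_1,\dots,h_t$, the *cell* of $b\in\mathcal Y^t$ is $C_b=\{w:(h_1(w),\dots,h_t(w))=b\}$. The cell of the empty string is $\mathcal X$.

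**High-level Strategy.** In each round, every example asks the learner to give its label to the nearest point of every cell. Suppose two examples with opposite labels share a perturbation, and all their requests are granted. Then they keep splitting cells. Passing a cell from one example to the other costs distance $2$, so every string of cost at most $\lambda$ is realized. The switching dimension limits how long this can continue.

> **Algorithm 3.1: Split the Cells**
>
> 1. For $t=1,\dots,T$:
>    - For $x\in\mathcal X$ and $b\in\mathcal Y^{t-1}$, let $q(x,b)$ minimize $\mathrm{dist}(x,\cdot)$ over $C_b\cap\mathcal U^\lambda(x)$. If this set is empty, let $q(x,b)=x$.
>    - Let $\mathcal D_t$ be the law of $(q(x,b),y)$, where $(x,y)\sim\mathcal D$ and $b$ is uniform. Call $\mathbb A$ on a fresh sample from $\mathcal D_t$ to get $h_t$.
> 2. Call a pair $(x,y)\in\mathcal X\times\mathcal Y$ *admissible* if $h_t(q(x,b))=y$ for all $t\le T$ and $b\in\mathcal Y^{t-1}$. Let $Y(z)$ be the set of labels of admissible pairs $(x,y)$ with $z\in\mathcal U(x)$.
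> 3. Write $\mathbf h=(h_1,\dots,h_T)$. For each $s:\mathcal Y^T\to\mathcal Y$, let $f_s(z)=y$ if $Y(z)=\{y\}$, and let $f_s(z)=s(\mathbf h(z))$ otherwise.
> 4. Output an $f_s$ with least empirical robust risk on a fresh sample.

The predictor inspects $\mathcal U^{-1}(z)$ at test time, as do the selective classifiers of Montasser (2023, Chapter 5). Its analysis rests on the following lemma.

**Lemma 3.2.** *Let $(x_+,+1)$ and $(x_-,-1)$ be admissible, let $z\in\mathcal U(x_+)\cap\mathcal U(x_-)$, and put $a=\mathbf h(z)$. If $0\le t\le T$, $b\in\mathcal Y^t$, $y\in\mathcal Y$ and $\mathrm{cost}_a(by)\le\lambda$, then*
$$\mathrm{dist}(x_y,C_b)\le\mathrm{cost}_a(by).$$

*Proof.* We use induction on $t$. Fix a cheapest decomposition of $by$.

Suppose first that its only block is the final symbol. If the cost is $0$, then $b$ is empty and $x_y\in C_b$. If the cost is $1$, then $b$ is a prefix of $a$ and $z\in C_b$. This covers $t=0$.

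Otherwise, deleting the final symbol leaves a decomposition of $b$, so $\mathrm{cost}_a(b)\le\mathrm{cost}_a(by)\le\lambda$. Write $b=b'y'$. By induction, $q(x_{y'},b')$ lies in $C_{b'}$, at distance at most $\mathrm{cost}_a(b)$ from $x_{y'}$. By admissibility, $h_t$ labels this point $y'$, so it lies in $C_b$. Hence
$$\mathrm{dist}(x_{y'},C_b)\le\mathrm{cost}_a(b).$$
If the last block of $by$ has length at least two, then $y'=y$ and we are done. If it has length one, then $\mathrm{cost}_a(b)\le\mathrm{cost}_a(by)-2$, and (1) completes the proof. ∎

*Proof of Theorem 3.1.* Call $(x,y)$ *genuine* if the target $c$ equals $y$ on all of $\mathcal U^\lambda(x)$. Almost every example is genuine, so $c$ has zero error on each $\mathcal D_t$. With probability at least $1-\delta/2$, each $h_t$ has error at most $\varepsilon/2^{T+2}$ on $\mathcal D_t$. On this event, a random example is inadmissible with probability at most $\sum_t2^{t-1}\varepsilon/2^{T+2}\le\varepsilon/4$.

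Say that a label $y$ *claims* $a\in\mathcal Y^T$ if there are a genuine admissible pair $(x,y)$ and a point $z\in\mathcal U(x)$ with $Y(z)=\mathcal Y$ and $\mathbf h(z)=a$. In that case Lemma 3.2 applies with $x_y=x$. For each $b\in\mathcal Y^T$ with $\mathrm{cost}_a(by)\le\lambda$, the cell $C_b$ meets $\mathcal U^\lambda(x)$, where $c=y$. So $h_1,\dots,h_T,c$ realize every string of cost at most $\lambda$ that ends in $y$.

If both labels claimed $a$, these $T+1$ functions would be $\lambda$-switched, and so would the corresponding members of $\mathcal G$. This contradicts the choice of $T$. Let $s^*(a)$ be the unique label that claims $a$, or $+1$ if neither does.

Now let $(x,y)$ be genuine and admissible, and let $z\in\mathcal U(x)$. Either $Y(z)=\{y\}$, or $y$ claims $\mathbf h(z)$. In both cases $f_{s^*}(z)=y$. Therefore $\mathrm R_{\mathcal U}(f_{s^*};\mathcal D)\le\varepsilon/4$.

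Finally, apply Chernoff bounds and a union bound to the $2^{2^T}$ predictors $f_s$. With probability at least $1-\delta/2$, the empirical robust risk of $f_{s^*}$ is at most $\varepsilon/2$, while every $f_s$ with robust risk above $\varepsilon$ has empirical robust risk above $\varepsilon/2$. The output then has robust risk at most $\varepsilon$. ∎

## 4 A Matching Lower Bound

**Theorem 4.1.** *Let $T<\mathrm{Sdim}_\lambda(\mathcal G)$ and $m\ge1$. There is a finite $(\mathcal X,\mathcal U)$, with $|\mathcal U|\le2(32\lambda m(T+1))^T+1$, such that the following holds for every $(T,m)$-reduction. There are a class $\mathcal C$ of size at most $T+1$, an ERM $\mathbb A$ for $\mathcal C$, and a distribution $\mathcal D$ for which:*

1. *$(\mathcal C,\mathbb A)$ has type $\mathcal G$, and $\mathrm R_{\mathcal U^\lambda}(c;\mathcal D)=0$ for some $c\in\mathcal C$;*
2. *with probability at least $1/6$, the output $f$ has $\mathrm R_{\mathcal U}(f;\mathcal D)>1/4$.*

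Such an ERM has sample complexity $\lceil\ln((T+1)/\delta)/\varepsilon\rceil$, regardless of $m$. Hence the theorem gives $\mathcal T_\lambda(\mathcal G)\ge\mathrm{Sdim}_\lambda(\mathcal G)$. When the dimension is infinite, it also shows that $T\log(2\lambda mT)=\Omega(\log|\mathcal U|)$ is necessary in the worst case.

**High-level Strategy.** Each example is a hidden vertex of a cube, labeled by its parity. The target computes the parity of a nearby point and then corrects for the coordinates that were flipped. The $t$-th hypothesis corrects only those outside a random set $S_t$, and these sets shrink. The next hypothesis is then likely to agree with the target on any small query. However, no hypothesis short of the target reveals the last surviving coordinate.

We state the construction in a form that also applies to normed spaces. Fix $T,m,\lambda$ and an integer $J\ge\lambda$. Put
$$B=32Jm(T+1),\qquad n=B^T,\qquad M=8m.$$
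For $v\in\{-1,0,1\}^n$ and $\xi\in\mathcal Y^n$, define
$$A(v)=\{i:v_i=0\},\qquad\Delta(v,\xi)=\{i:v_i=-\xi_i\},\qquad
\ell(v)=\begin{cases}\lfloor\lambda/2\rfloor&\text{if }A(v)=\emptyset,\\ \lfloor(\lambda-1)/2\rfloor&\text{otherwise.}\end{cases}$$

**Definition 4.2** (Cube System). Let $\mathcal U$ and $\mathcal W$ be perturbation sets on $\mathcal X$. A *cube system* consists of points $x_{r,\xi}\in\mathcal X$, for $r\in[M]$ and $\xi\in\mathcal Y^n$, and a map $w\mapsto(r(w),v(w))\in[M]\times\{-1,0,1\}^n$ such that:

1. if $\xi$ and $\xi'$ differ in one coordinate, then $\mathcal U(x_{r,\xi})\cap\mathcal U(x_{r,\xi'})\ne\emptyset$;
2. if $w\in\mathcal W(x_{r,\xi})$, then $r(w)=r$, $|A(v(w))|\le J$, and $|\Delta(v(w),\xi)|\le\ell(v(w))$.

**Lemma 4.3.** *Suppose $T<\mathrm{Sdim}_\lambda(\mathcal G)$ and $(\mathcal X,\mathcal U,\mathcal W)$ has a cube system. Then the conclusion of Theorem 4.1 holds for every $(T,m)$-reduction on $(\mathcal X,\mathcal U)$, with $\mathcal W$ in place of $\mathcal U^\lambda$.*

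*Proof.* Let $g_1,\dots,g_{T+1}\in\mathcal G$ be $\lambda$-switched, with witness $a\in\mathcal Y^T$.

**Construction.** Draw $\xi^1,\dots,\xi^M\in\mathcal Y^n$ independently and uniformly. Let $\mathcal D$ choose $r\in[M]$ uniformly and output $(x_{r,\xi^r},\prod_i\xi^r_i)$. Independently, let $S_0=[n]$, and for $1\le t\le T$ let $S_t$ be a uniformly random subset of $S_{t-1}$ of size $n/B^t$. Write $S_T=\{i^*\}$ and set $S_{T+1}=\emptyset$.

For $w\in\mathcal X$, abbreviate $v=v(w)$, $\xi=\xi^{r(w)}$, $A=A(v)$, $\Delta=\Delta(v,\xi)$ and $\ell=\ell(v)$. For $1\le t\le T+1$, define
$$h_t(w)=\begin{cases}+1&\text{if }|A|>J,\\ a_t&\text{if }|A|\le J\text{ and }A\cap S_t\ne\emptyset,\\ (-1)^{\min\{\ell,\,|\Delta\setminus S_t|\}}\prod_{i\in A}\xi_i\prod_{i\notin A}v_i&\text{otherwise.}\end{cases}$$
Let $\mathcal C=\{h_1,\dots,h_{T+1}\}$ and $c=h_{T+1}$. The oracle $\mathbb A$ returns the empirical risk minimizer of least index.

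**Margin and type.** The two products above multiply to $(-1)^{|\Delta|}\prod_i\xi_i$. By property 2 of the cube system, $c=\prod_i\xi^r_i$ on $\mathcal W(x_{r,\xi^r})$. So $\mathrm R_{\mathcal W}(c;\mathcal D)=0$.

Consider the string $(h_1(w),\dots,h_{T+1}(w))$. It is constant if $|A|>J$. Otherwise, note that the exponent is nondecreasing in $t$ and lies between $0$ and $\ell$. If $A=\emptyset$, the string has at most $\ell+1$ blocks, so it costs at most $2\ell\le\lambda$. If $A\ne\emptyset$, it is a prefix of $a$ followed by between $1$ and $\ell+1$ blocks, so it costs at most $2\ell+1\le\lambda$. In all cases, $g_1,\dots,g_{T+1}$ realize it at some point $\phi(w)$. Thus $h_t=g_t\circ\phi$ for all $t$.

**One hypothesis per call.** If $|A|\le J$, let $K(w)$ consist of $A$ and the first $\min\{\ell,|\Delta|\}$ elements of $\Delta$. Otherwise let $K(w)=\emptyset$. Then $|K(w)|\le2J$, and
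$$K(w)\cap S_t=\emptyset\quad\Longrightarrow\quad h_t(w)=h_{t+1}(w)=\dots=h_{T+1}(w).\tag{2}$$

Consider a *simulated* run, in which the $t$-th call is answered by the minimizer of least index among $h_1,\dots,h_t$ only. Its $t$-th query is determined by the internal randomness, the sample, the vertices $\xi^r$, and $S_1,\dots,S_{t-1}$. Given these, $S_t$ meets $K(w)$ for some queried $w$ with probability at most $2Jm/B$. If this does not happen, (2) shows that $\mathbb A$ gives the same answer. So the real and simulated runs agree except with probability at most $2JmT/B\le1/16$.

**The hidden bit.** The functions $h_1,\dots,h_T$ do not depend on any of the bits $\xi^r_{i^*}$, because $i^*\in S_t$ for all $t\le T$. Fix $r$. With probability at least $7/8$, the sample never chooses index $r$. On this event, condition on all the randomness except $\xi^r_{i^*}$. The simulated output is then fixed. The two equally likely values of the bit give examples with opposite labels and a common perturbation, so the output makes a robust error on at least one of them.

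The real output therefore has expected robust risk at least $\frac78\cdot\frac12-\frac1{16}=\frac38$. By averaging, this holds for some fixed choice of the vertices and the sets $S_t$. For that choice, the robust risk exceeds $1/4$ with probability at least $(\frac38-\frac14)/\frac34=\frac16$. ∎

*Proof of Theorem 4.1.* Take $J=\lambda$, $\mathcal X=[M]\times\{-1,0,1\}^n$, and
$$\mathcal U(r,v)=\{(r,v'):\|v-v'\|_1\le1\}.$$
Then $|\mathcal U|\le2n+1$. Let $x_{r,\xi}=(r,\xi)$ and use the identity map. Since $\|v-\xi\|_1=|A(v)|+2|\Delta(v,\xi)|$, this is a cube system for $\mathcal W=\mathcal U^\lambda$. Apply Lemma 4.3. ∎

## 5 The Critical Margin for $\ell_p$ Perturbations

Now let $\mathcal U$ and $\mathcal W$ be closed $\ell_p$ balls of radii $\gamma$ and $\kappa\gamma$, where $\kappa\ge1$ is real. We say that $\kappa$ *suffices* for $\mathcal G$ if the requirement of Definition 2.2 can be met for some finite $T$, with $\mathcal W$ in place of $\mathcal U^\lambda$ and with $\mathcal X$ ranging over the $\ell_p$ spaces of all finite dimensions.

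**Theorem 5.1.** *Let $k\ge1$. Put $\kappa^*=2k^{1/p}$ if $1\le p\le2$, and $\kappa^*=2k$ if $p=\infty$.*

1. *If $\mathrm{Sdim}_{2k-1}(\mathcal G)=\infty$, then no $\kappa<\kappa^*$ suffices.*
2. *If $\mathrm{Sdim}_{2k}(\mathcal G)<\infty$, then every $\kappa>\kappa^*$ suffices.*

Part 2 applies whenever $\mathrm{vc}^*(\mathcal G)\le k$. Both parts apply to affine halfspaces in $\mathbb R^k$.

### 5.1 Below the Critical Margin

*Proof of Theorem 5.1, part 1.* Rescale so that $\gamma=1$. Given $T$ and $m$, we build a cube system with $\lambda=2k-1$ and apply Lemma 4.3. Here $\ell(v)=k-1$ for every $v$. In both constructions, $x_{r,\xi}$ has an initial coordinate equal to $3\kappa r$, and $r(w)$ is the index for which this is closest to the initial coordinate of $w$. Adjacent vertices are at distance $2$, so their midpoint is a common perturbation.

For $p\le2$, let $x_{r,\xi}=(3\kappa r,\xi)$. Choose $\theta\in(0,1)$ with $k(2-\theta)^p>\kappa^p$. Set $v(w)_i=\mathrm{sign}(w_i)$ if $|w_i|\ge1-\theta$, and $v(w)_i=0$ otherwise. Each coordinate in $\Delta$ contributes at least $(2-\theta)^p$ to $\|w-x_{r,\xi}\|_p^p$, and each coordinate in $A$ contributes at least $\theta^p$. So $w\in\mathcal W(x_{r,\xi})$ implies $|\Delta|\le k-1$ and $|A|\le(\kappa/\theta)^p$. We may take $J=\max\{\lambda,\lceil(\kappa/\theta)^p\rceil\}$, which does not depend on $n$.

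For $p=\infty$, let $x_{r,\xi}=(3\kappa r,(\langle\xi,\sigma\rangle)_{\sigma\in\mathcal Y^n})$. Then $\|x_{r,\xi}-x_{r,\xi'}\|_\infty=2d_H(\xi,\xi')$, where $d_H$ is Hamming distance. Given $w$, let
$$\Xi=\{\xi:w\in\mathcal W(x_{r(w),\xi})\}.$$
If $\Xi$ is empty, choose $v(w)$ arbitrarily. Otherwise its Hamming diameter $D$ satisfies $D\le\kappa<2k$. Choose $\xi',\xi''\in\Xi$ at distance $D$, and set $v(w)=(\xi'+\xi'')/2$. Then $|A|=D\le2k-1$. Moreover, every $\xi\in\Xi$ satisfies
$$D+2|\Delta(v(w),\xi)|=d_H(\xi,\xi')+d_H(\xi,\xi'')\le2D,$$
so $|\Delta|\le k-1$. We may take $J=\lambda$. ∎

### 5.2 Above the Critical Margin

For $p=\infty$, part 2 follows from Theorem 3.1. For $1\le p\le2$, the metric $|s-t|^{p/2}$ on $\mathbb R$ embeds isometrically in Hilbert space (Schoenberg, 1938). Applying this to each coordinate and rescaling, we identify $\mathcal X$ with a subset of a Hilbert space whose norm satisfies
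$$|x-x'|^2=\|x-x'\|_p^p/(2\gamma)^p.\tag{3}$$
From here on, vector operations refer to this Hilbert space. Points with a common perturbation satisfy $|x-x'|\le1$. Also $\mathcal W(x)=\{w\in\mathcal X:|w-x|\le\rho\}$, where $\rho^2=(\kappa/2)^p>k$.

**High-level Strategy.** We want each passing of a cell to add $1$ to the *squared* distance. This would follow from Pythagoras if the displacements chosen by the two examples were orthogonal to the vector between them, but neither example knows that vector. We therefore repeat the splitting in phases. Each example treats the directions it used in earlier phases as known, and matches them when it takes over a cell. In some phase, the new directions are almost orthogonal to all the vectors that matter, and the contributions of the old directions telescope.

The next lemma finds that phase by a standard energy increment argument (compare Tao, 2006). Let $(P_i^+)_i$ and $(P_i^-)_i$ be two sequences of orthogonal projections, each with increasing ranges, and let $|u|\le1$. A *word of length $j$ at time $i$* is a vector $P_i^{s_j}\cdots P_i^{s_1}u$, where $s_1,\dots,s_j\in\mathcal Y$. Every word has norm at most $1$.

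**Lemma 5.2.** *For all $k$ and $\eta>0$ there is $I=I(k,\eta)$ with the following property. For any such projections and $u$, some $i<I$ satisfies $|(P_{i+1}^\pm-P_i^\pm)v|\le\eta$ for every word $v$ of length at most $k$ at time $i$.*

*Proof.* Regard a word with fixed signs as a function $v_i$ of time. We prove the following by induction on $j$. For all $\tau>0$ and $N$, every sufficiently long interval of times contains $N$ consecutive times on which each word of length at most $j$ has diameter at most $\tau$. The required length depends only on $j,\tau,N$.

The case $j=0$ is trivial. For the step, put $K=\lceil9\cdot2^{j+2}/\tau^2\rceil$. Find $KN$ consecutive times on which all words of length at most $j$ have diameter at most $\tau/3$, and split them into $K$ intervals of length $N$. For each of these fewer than $2^{j+1}$ words, let $\bar v$ be its value at the first time.

The sequence $P_i^\pm\bar v$ has orthogonal increments, so its squared diameters on the $K$ intervals sum to at most $1$. Summing over words and signs, we find one interval on which all these sequences have diameter at most $\tau/3$. Since $|P_i^\pm v_i-P_i^\pm\bar v|\le\tau/3$, each word $P_i^\pm v_i$ has diameter at most $\tau$ there. This completes the induction.

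Now take $j=k+1$, $N=2$ and $\tau=\eta/2$, and use
$$(P^\pm_{i+1}-P^\pm_i)v_i=(P^\pm_{i+1}v_{i+1}-P^\pm_iv_i)-P^\pm_{i+1}(v_{i+1}-v_i).\qquad∎$$

*Proof of Theorem 5.1, part 2.* Let $L=\mathrm{Sdim}_{2k}(\mathcal G)+1$. Choose $\eta>0$ so that $\zeta=(\rho+1)\eta$ satisfies $k+3k^2\zeta\le\rho^2$. Let $I=I(k,\eta)$.

**The reduction.** There are $I$ phases, each with $L$ rounds. Cells refer only to the predictors of the current phase. Each $x\in\mathcal X$ keeps a finite set $Q(x)\subseteq\mathcal W(x)$, which is reset to $\{x\}$ at the start of each phase.

In phase $i$, let $P_i^x$ be the projection onto the span of the vectors $w-x$, over all $w$ that belonged to $Q(x)$ in earlier phases. Partition the ball of radius $\rho$ in this span into as few pieces of diameter at most $\eta$ as possible. In round $t$, for each $b\in\mathcal Y^{t-1}$ and each piece $E$, consider the set
$$\{w\in C_b\cap\mathcal W(x):P_i^x(w-x)\in E\}.$$
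If it is nonempty, add to $Q(x)$ a member whose squared distance from $x$ is within $\eta$ of the infimum. Then call $\mathbb A$ on fresh examples $(w,y)$, where $(x,y)\sim\mathcal D$ and $w$ is uniform in $Q(x)$.

The number of pieces is bounded in terms of $\rho/\eta$ and the number of earlier points. By induction over the rounds, $|Q(x)|\le\bar q$ for some $\bar q$ depending only on $k,L,\rho$. We make each call with accuracy $\varepsilon/(\bar qIL)$ and failure probability $\delta/(IL)$.

Call $(x,y)$ *admissible* if, in every round, the returned predictor labels all of the current $Q(x)$ with $y$. With probability at least $1-\delta$, the inadmissible pairs have mass at most $\varepsilon$. On input $z$, output the label of any admissible pair $(x,y)$ with $z\in\mathcal U(x)$, or $+1$ if there is none. It remains to rule out admissible pairs $(x_+,+1)$ and $(x_-,-1)$ with $|x_+-x_-|\le1$.

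**A stable phase.** Suppose such pairs exist. Apply Lemma 5.2 with $u=x_+-x_-$ and $P_i^\pm=P_i^{x_\pm}$, and fix the resulting phase $i$. We show that its $L$ predictors realize every string $b$ with at most $k+1$ blocks. They are then $2k$-switched, with a constant witness $a$, which contradicts the choice of $L$.

Number the maximal blocks of $b$ from $0$. Let $y_0$ be the sign of block $0$, and put
$$y_j=(-1)^jy_0,\qquad x_j=x_{y_j},\qquad \Pi_j=P_i^{y_j},\qquad u_j=x_{j-1}-x_j.$$
Then $u_j=\pm u$ and $u_{j+1}=-u_j$. Define $\alpha_0=0$ and $\alpha_j=\Pi_j(\alpha_{j-1}+u_j)$. Since $|\alpha_j|^2=\langle\alpha_j,\alpha_{j-1}+u_j\rangle$, we have
$$-2\langle\alpha_j,u_j\rangle=2\langle\alpha_j,\alpha_{j-1}\rangle-2|\alpha_j|^2\le|\alpha_{j-1}|^2-|\alpha_j|^2.\tag{4}$$

For each block $j$, we find a point $w_j$ in the cell given by blocks $0,\dots,j$, such that $d_j=w_j-x_j$ satisfies
$$|\langle d_j-\alpha_j,v\rangle|\le j\zeta\quad\text{for every word }v\text{ of length at most }k-j,\tag{5}$$
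$$|d_j+u_{j+1}|^2\le j+1-|\alpha_j|^2+3j^2\zeta.\tag{6}$$
By admissibility, $w_0=x_0$ works for block $0$.

Let $1\le j\le k$. We have $w_{j-1}-x_j=d_{j-1}+u_j$, so (6) for $j-1$ gives $w_{j-1}\in\mathcal W(x_j)$. In the first round of block $j$, the set $Q(x_j)$ therefore receives a point $w_j$ from the same cell and the same piece as $w_{j-1}$. This point satisfies
$$|\Pi_j(d_j-d_{j-1}-u_j)|\le\eta,\qquad|d_j|^2\le|d_{j-1}+u_j|^2+\eta.$$
It stays in $Q(x_j)$ for the rest of the phase, so every predictor in block $j$ labels it $y_j$. Thus it lies in the required cell.

To prove (5), note that $d_j$ lies in the range of $P_{i+1}^{y_j}$ and has norm at most $\rho$. Consider the four numbers
$$\langle d_j,v\rangle=\langle d_j,P_{i+1}^{y_j}v\rangle,\qquad\langle d_j,\Pi_jv\rangle,\qquad\langle d_{j-1}+u_j,\Pi_jv\rangle,\qquad\langle\alpha_{j-1}+u_j,\Pi_jv\rangle=\langle\alpha_j,v\rangle.$$
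Consecutive ones differ by at most $\rho\eta$, $\eta$ and $(j-1)\zeta$. These bounds come, in order, from Lemma 5.2, the choice of $w_j$, and (5) for $j-1$ applied to the word $\Pi_jv$. Their sum is $j\zeta$.

To prove (6), use (5) with $v=u$, then (4), and then (6) for $j-1$:
$$\begin{aligned}|d_j+u_{j+1}|^2&\le|d_j|^2+1-2\langle d_j,u_j\rangle\\&\le|d_{j-1}+u_j|^2+1+|\alpha_{j-1}|^2-|\alpha_j|^2+(2j+1)\zeta\\&\le j+1-|\alpha_j|^2+\big(3(j-1)^2+2j+1\big)\zeta.\end{aligned}$$
The last coefficient is at most $3j^2$. This completes the induction, and the point found for the last block lies in $C_b$. ∎

## 6 A Sample-Efficient Reduction

Algorithm 3.1 asks for accuracy exponentially small in the number of calls, and the reduction of Section 5.2 asks for far more. In terms of the dual VC dimension, a constant factor in the margin removes both costs.

**Theorem 6.1.** *Let $\mathbb A$ be a PAC learner for $\mathcal C$, with sample complexity $m_0$ and $\mathrm{vc}^*(\mathrm{im}(\mathbb A))\le k$, where $k\ge1$. Suppose $\mathrm R_{\mathcal W}(c;\mathcal D)=0$ for some $c\in\mathcal C$, where either*

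1. *$\mathcal U$ is arbitrary and $\mathcal W=\mathcal U^{1120k}$, or*
2. *$\mathcal U$ and $\mathcal W$ are $\ell_p$ balls of radii $\gamma$ and $2(1120k)^{1/p}\gamma$, with $1\le p\le2$.*

*Then $32k$ calls to $\mathbb A$, each using $m_0(\varepsilon/20,\delta/(32k))$ fresh examples, yield a predictor $f$ with $\mathrm R_{\mathcal U}(f;\mathcal D)\le\varepsilon$ with probability at least $1-\delta$.*

**High-level Strategy.** Each example now spreads its requests over many cells, trading entropy against distance as in the exponential mechanism (McSherry and Talwar, 2007). If a predictor separates the requests of two conflicting examples, then mixing those requests gains entropy at little cost in distance. Sauer's lemma bounds the total gain.

**Lemma 6.2.** *In both settings there is a function $\Gamma(\pi,x)\in[0,\infty]$, defined for finitely supported distributions $\pi$ on $\mathcal X$, such that:*

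1. *$\Gamma(\pi,x)=0$ when $\pi$ is the point mass at $x$;*
2. *$\pi(\mathcal X\setminus\mathcal W(x))\le\Gamma(\pi,x)/(560k)$;*
3. *if $\mathcal U(x)\cap\mathcal U(x')\ne\emptyset$ and $\bar\pi=(\pi+\pi')/2$, then*
$$\Gamma(\bar\pi,x)+\Gamma(\bar\pi,x')\le\Gamma(\pi,x)+\Gamma(\pi',x')+1.$$

*Proof.* In the first setting, take $\Gamma(\pi,x)=\frac12\mathbb E_{w\sim\pi}\mathrm{dist}(x,w)$. Property 1 is clear, property 2 is Markov's inequality, and property 3 follows from (1).

In the second setting, use the embedding (3), so that $\rho^2=1120k$. Let $\mu$ be the mean of $\pi$, and take
$$\Gamma(\pi,x)=\tfrac12\,\mathbb E_{w\sim\pi}|w-x|^2+\tfrac12|\mu-x|^2.$$
Properties 1 and 2 hold as before. If $\mu'$ is the mean of $\pi'$, expanding the squares gives
$$\Gamma(\bar\pi,x)+\Gamma(\bar\pi,x')-\Gamma(\pi,x)-\Gamma(\pi',x')=\langle\mu-\mu',x-x'\rangle-\tfrac14|\mu-\mu'|^2\le|x-x'|^2\le1.\qquad∎$$

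*Proof of Theorem 6.1.* Let $T=32k$. Write $H_t(\pi)$ for the entropy, in bits, of $(h_1(w),\dots,h_t(w))$ when $w\sim\pi$. By the lemma of Sauer (1972) applied to the dual class, at most $(eT/k)^k$ strings are realized. So $H_t(\pi)\le k\log_2(32e)<7k$ for all $t\le T$. Define
$$\Phi_t(x)=\sup_\pi\big(H_t(\pi)-\tfrac14\Gamma(\pi,x)\big)\in[0,7k].$$

**The reduction.** In round $t$, choose for each $x$ a distribution $\pi_{t,x}$ with
$$H_{t-1}(\pi_{t,x})-\tfrac14\Gamma(\pi_{t,x},x)\ge\max\{0,\Phi_{t-1}(x)-\tfrac18\}.$$
This is possible because the point mass at $x$ has value $0$. Then $\Gamma(\pi_{t,x},x)\le28k$, so $\pi_{t,x}$ has mass at most $1/20$ outside $\mathcal W(x)$.

To generate a training point, draw $(x,y)\sim\mathcal D$ and $w\sim\pi_{t,x}$. Output $(w,y)$ if $w\in\mathcal W(x)$, and $(x,y)$ otherwise. The target has zero error on this distribution. Call $\mathbb A$ on it to get $h_t$. With probability at least $1-\delta$, every call has error at most $\varepsilon/20$.

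Call $(x,y)$ *admissible* if
$$\frac1T\sum_{t=1}^T\Pr_{w\sim\pi_{t,x}}[h_t(w)\ne y]\le\frac1{10}.$$
For an inadmissible pair, the training points it generates are misclassified with average probability more than $1/20$. By Markov's inequality, such pairs have mass at most $\varepsilon$. On input $z$, output the label of any admissible pair $(x,y)$ with $z\in\mathcal U(x)$, or $+1$ if there is none. It remains to rule out admissible pairs $(x_+,+1)$ and $(x_-,-1)$ with a common perturbation.

**Entropy growth.** Suppose such pairs exist, and fix $t$. Draw a uniform sign $\sigma$ and then $w\sim\pi_{t,x_\sigma}$. Let $\bar\pi$ be the law of $w$, and let $e_t=\Pr[h_t(w)\ne\sigma]$. By Fano's inequality, the mutual information between $\sigma$ and $h_t(w)$ is at least $1-\mathsf H(e_t)$, where $\mathsf H$ is the binary entropy. The entropy of the string at $w$ equals its conditional entropy given $\sigma$ plus its mutual information with $\sigma$. Hence
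$$H_t(\bar\pi)\ge\tfrac12H_{t-1}(\pi_{t,x_+})+\tfrac12H_{t-1}(\pi_{t,x_-})+1-\mathsf H(e_t).$$
Using $\bar\pi$ in both $\Phi_t(x_+)$ and $\Phi_t(x_-)$, and applying Lemma 6.2, we get
$$\Phi_t(x_+)+\Phi_t(x_-)\ge\Phi_{t-1}(x_+)+\Phi_{t-1}(x_-)+\tfrac32-2\mathsf H(e_t).$$
By admissibility, the $e_t$ average to at most $1/10$. Since $\mathsf H$ is concave and $\mathsf H(1/10)<1/2$, summing over $t$ gives $14k>T/2=16k$, a contradiction. ∎

The proof uses realizability only to bound the error of each call. If $\mathbb A$ is an agnostic learner, the same reduction achieves $\mathrm R_{\mathcal U}(f;\mathcal D)\le20\inf_{c\in\mathcal C}\mathrm R_{\mathcal W}(c;\mathcal D)+\varepsilon$ for every $\mathcal D$.

## 7 Discussion and Open Directions

The threshold dimension and the dual VC dimension enter the theory of robust learning separately. The first bounds the number of attack-oracle queries, and the second bounds the size of majority votes (Montasser, 2023, Chapters 7 and 3). Our results show that they are the two ends of one scale, indexed by margin, whose every value is an exact oracle complexity. Several questions remain.

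**Other norms.** For $2<p<\infty$, Theorem 3.1 shows that ratio $2\,\mathrm{vc}^*(\mathcal G)$ suffices. The embedding (3) is not available in this range, and we do not know the critical ratio.

**Running time.** Our predictors search $\mathcal U^{-1}(z)$ for an admissible example. For which classes and perturbation sets can this search, and the choice of training points, be carried out efficiently?

**Stronger oracles.** The oracle in our lower bound is an exact ERM for a hidden subclass of $\{g\circ\phi:g\in\mathcal G\}$. An ERM for the whole of this class might reveal more when called on deliberately mislabeled data. Can such calls lower the critical margin?
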